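\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath, amssymb, amsthm}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{A Short Convergence Proof for Nonconvex Constrained Distributed Optimization:\\ The ELLADA Algorithm Revisited}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed optimization under nonconvex constraints can be carried out by placing the alternating direction method of multipliers (ADMM) inside an outer multiplier loop. The ELLADA algorithm of Tang and Daoutidis adds a barrier, inexact subproblem solutions and Anderson acceleration to this architecture, and their main theorem states that it reaches an approximate Karush--Kuhn--Tucker (KKT) point. In this paper, we derive that conclusion from one identity and one telescoping sum: along the iterations the augmented Lagrangian is, up to a constant, the barrier objective plus two squares. The theorem as printed is not true, however. Its proof takes for granted that the barrier objective is bounded below and that the acceleration cannot stall, and two scalar examples show that the algorithm may run forever when either property fails. We prove the theorem with both made explicit. The first can always be arranged by rewriting the problem, and the second by one more acceptance test.
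\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{istributed} optimization divides a large problem among agents that keep their own models and are reconciled by a coordinator, most often through ADMM \cite{boyd}. Nonlinear models give the agents nonconvex constraints, under which plain ADMM may diverge. One remedy is to put a penalized slack variable on the coupling constraints \cite{jiang}, and Sun and Sun \cite{sun} drive this slack to zero with an outer method of multipliers. Tang and Daoutidis \cite{td} extended that scheme into ELLADA. A derivative-free relative appears in \cite{fasiku}.

\emph{Convergence} of such methods is usually shown by the technique of \cite{hong,wang}. The rise of the augmented Lagrangian in the dual update is weighed against its fall in the primal updates, and a separate estimate bounds it from below. In \cite{td}, this is done for an exact algorithm and then transferred to an inexact one. For the accelerated algorithm, a bound on the Anderson matrices is quoted from \cite{zhang}, and the Lagrangian values are shown to converge by comparing their upper and lower limits.

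\emph{Elimination of the dual variable} offers a shorter route, whose ingredients are known. The lower bound in \cite[eq.~(34)]{lin}, a version of which is also in \cite{td}, is an equality when the last block is quadratic. Sun and Sun \cite[Sec.~3.5]{dualdescent} connect a linearized ADMM on the slack formulation with block coordinate descent, which is the viewpoint closest to ours. Summable safeguards come from \cite{zhang,td}, and the distinction between bounded and unbounded penalties is classical \cite{andreani}.

Our aim is to base the entire analysis of ELLADA on that equality. Descent, boundedness from below and feasibility can all be read from it, so that the accelerated algorithm is treated directly. We need neither an estimate of the dual ascent nor the convergence of the Lagrangian values. We do not prove \cite[Theorem~1]{td} word for word, since it has counterexamples. \emph{We prove its full conclusion under two corrections, neither of which can be omitted.}

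Section~\ref{sec:alg} states the algorithm and lists our departures from \cite{td}. Section~\ref{sec:analysis} gives three lemmas and the theorem, with proofs in the appendices. The counterexamples, which the proof does not use, are in Section~\ref{sec:examples}. Section~\ref{sec:conclusion} concludes.

\section{ELLADA and Its Assumptions}\label{sec:alg}
\subsection{ADMM with approximate updates}
The problem is
\begin{equation}
\begin{aligned}
\min_{x,\bar x}\ & f(x)+g(\bar x)\\
\text{s.t. }\ & Ax+B\bar x=0,\quad \bar x\in\bar{\mathcal X},\\
& x\in\mathcal X=\{x \mid \phi(x)\le0,\ \psi(x)=0\}.
\end{aligned}
\end{equation}
Let $f_b=f-b\sum_c\ln(-\phi_c)$, with value $+\infty$ unless $\phi<0$. Let $\hat g$ equal $g$ on $\bar{\mathcal X}$ and $+\infty$ elsewhere. We write $s=Ax+B\bar x$ throughout. Outer iteration $k$ fixes a barrier parameter $b^k$, a multiplier $\lambda^k$, and penalties $\beta^k>0$ and $\rho^k=2\beta^k$. With the index $k$ suppressed, its augmented Lagrangian is
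\begin{equation}\label{eq:L}
\begin{aligned}
L(x,\bar x,z,y)={}&f_b(x)+\hat g(\bar x)+\lambda^\top z+\tfrac\beta2\|z\|^2\\
&+y^\top(s+z)+\tfrac\rho2\|s+z\|^2 .
\end{aligned}
\end{equation}
A \emph{plain step} from $(x,\bar x,z,y)$ first calls a solver, started at $x$, on $\min L(\cdot,\bar x,z,y)$ subject to $\psi=0$. From the approximate solution $x^+$ it computes
\begin{equation}\label{eq:step}
\begin{aligned}
\bar x^+&=\arg\min L(x^+,\cdot,z,y),\quad s^+=Ax^++B\bar x^+,\\
z^+&=-(\rho s^++y+\lambda)/(\rho+\beta),\\
y^+&=y+\rho(s^++z^+).
\end{aligned}
\end{equation}
The last two lines give $y^+=-\lambda-\beta z^+$. Initial and accelerated points are given their $y$ by the same rule, so that always
\begin{equation}\label{eq:y}
y=-\lambda-\beta z .
\end{equation}
We therefore put $w=(\bar x,z)$ and write $L(x,w)$. For a displacement $\Delta=(\Delta\bar x,\Delta z)$ of $w$, define
\begin{equation*}
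e_1(\Delta)=\|\rho A^\top(B\Delta\bar x+\Delta z)\|,\quad
e_2(\Delta)=\|\rho B^\top\Delta z\| .
\end{equation*}

\subsection{Anderson acceleration and the outer layer}
Fix positive sequences $b^k,\epsilon_1^k,\dots,\epsilon_4^k\downarrow0$, and put $\epsilon_5^k=\pi(\epsilon_4^k)$, where $\pi$ is continuous and strictly increasing with $\pi(0)=0$. Fix also $\eta_L,\eta_{\tilde w},\sigma>0$, $\omega\in[0,1)$ and $\gamma>1$. Outer iteration $k\ge1$ chooses $(x^0,w^0)$ and a solver tolerance $\tau^0>0$, and repeats the following for $r=0,1,\dots$
\begin{enumerate}
\item Compute the plain step $(x^+,w^+)$ from $(x^r,w^r)$ with tolerance $\tau^r$, and set $(x^{r+1},w^{r+1})=(x^+,w^+)$.
\item Leave the inner loop with this point if
\begin{equation}\label{eq:exit}
\begin{gathered}
e_1(w^+-w^r)\le\epsilon_1^k,\quad e_2(w^+-w^r)\le\epsilon_2^k,\\
\|s^++z^+\|\le\epsilon_3^k,\quad \tau^r\le\epsilon_4^k .
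\end{gathered}
\end{equation}
\item If $r\ge1$, form the candidate $\tilde w=w^r+H_r^{-1}(w^+-w^r)$, where $H_r$ is the Anderson matrix. Accept it, by resetting $w^{r+1}=\tilde w$, only if
\begin{align}
L(x^+,\tilde w)-L(x^+,w^r)&\le\frac{\eta_L\tilde L_0}{(1+R_+)^{1+\sigma}},\label{eq:safe1}\\
\|\tilde w-w^r\|^2&\le\frac{\eta_{\tilde w}\tilde L_0}{\beta\sqrt{1+R_+}}.\label{eq:safe2}
\end{align}
Here $R_+$ counts the earlier acceptances in this loop, and $\tilde L_0=\beta\|B(\bar x^1-\bar x^0)\|^2+\frac\beta2\|z^1-z^0\|^2$.
\item Set $\tau^{r+1}=\max\{\epsilon_4^k,\,e_1(w^{r+1}-w^r)\}$.\footnote{We use only that $\tau^r\le\epsilon_4^k$ for all large $r$ whenever $e_1(w^{r+1}-w^r)\to0$. The other tolerance rules in \cite{td} are therefore covered too.}
\end{enumerate}
Denote by $s_k$ and $z_k$ the values of $s$ and $z$ on leaving the loop. Then $\beta^{k+1}=\gamma\beta^k$ if $\|z_k\|>\omega\|z_{k-1}\|$, and $\beta^{k+1}=\beta^k$ otherwise. The multiplier $\lambda^k$ is updated by a projection onto a fixed compact box. The formulas for $\lambda^{k+1}$ and $H_r$ play no part in the proof.

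As in \cite{td}, the output is an \emph{$(\epsilon_1,\dots,\epsilon_6)$-approximate KKT point} if, with multipliers $\mu$ and $\nu$,
\begin{equation}\label{eq:kkt}
\begin{aligned}
d_1+d_4&=\nabla f(x)+\nabla\phi(x)\mu+\nabla\psi(x)\nu+A^\top y,\\
d_2&\in\partial g(\bar x)+\mathcal N_{\bar{\mathcal X}}(\bar x)+B^\top y,\\
0&=\lambda^k+\beta^kz+y,\\
d_3&=Ax+B\bar x,\qquad d_5=\psi(x),\\
-d_6&=\mu_c\phi_c(x)\quad\text{for all }c,
\end{aligned}
\end{equation}
where $\|d_j\|\le\epsilon_j$ for $j\le5$ and $0<d_6\le\epsilon_6$. Here $\mathcal N_{\bar{\mathcal X}}$ is the normal cone, and the columns of $\nabla\phi$ and $\nabla\psi$ are the constraint gradients. The outer loop stops once \eqref{eq:kkt} holds.

\subsection{Assumptions}
The first six assumptions correspond, in order, to the six hypotheses of \cite[Theorem~1]{td}.

\begin{assumption}\label{as:f}
There is a constant $\underline f$ such that $f_{b^k}(x^r)\ge\underline f$ for all $r\ge1$ in every outer iteration $k$.
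\end{assumption}
\begin{assumption}\label{as:g}
The real-valued function $g$ and the set $\bar{\mathcal X}$ are convex, and $g\ge\underline g$ on $\bar{\mathcal X}$ for some constant $\underline g$.
\end{assumption}
\begin{assumption}\label{as:init}
The initial values $L(x^0,w^0)$ have an upper bound independent of $k$. A fixed feasible point with $\phi<0$, together with $z^0=0$, provides one.
\end{assumption}
\begin{assumption}
The minimizer $\bar x^+$ in \eqref{eq:step} exists and is unique.
\end{assumption}
\begin{assumption}
The functions $f,\phi,\psi$ are of class $C^1$, and some $x$ has $\phi(x)<0$ and $\psi(x)=0$.
\end{assumption}
\begin{assumption}\label{as:solver}
Called with tolerance $\tau$, the solver returns $x^+$ and $\nu$ with $L(x^+,w)\le L(x,w)$, $\|\psi(x^+)\|\le\pi(\tau)$ and $\|\nabla_xL(x^+,w)+\nabla\psi(x^+)\nu\|\le\tau$.
\end{assumption}
\begin{assumption}\label{as:stall}
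In each inner loop, at least one of the following holds:
\begin{enumerate}
\item[(a)] the matrices $H_r$ are bounded;
\item[(b)] a candidate is rejected whenever both $e_1(\tilde w-w^r)\le\epsilon_1^k$ and $e_2(\tilde w-w^r)\le\epsilon_2^k$.
\end{enumerate}
\end{assumption}

\subsection{Relation to the original statement}
There are two corrections. First, \cite{td} assumes only that $f$ is bounded below on $\mathcal X$, and its Appendix~E infers a lower bound with the barrier included. Assumption~\ref{as:f} states this bound. It holds whenever $\{\phi\le0\}$ is bounded. It also excludes no problem, only some ways of writing one. Indeed, if $f\ge m$ on $\mathcal X$, replace each $\phi_c$ by $e^{\phi_c}-1$, and replace $f$ by $m-1+e^{f-m}$ wherever $f<m$. This preserves smoothness, strict feasibility, $\mathcal X$ and the objective on $\mathcal X$, and it makes $f_b\ge m-1$ everywhere. The residuals in \eqref{eq:kkt} then refer to the new functions.

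Second, \cite{td} regards $H_r$ as well-conditioned on the strength of \cite{zhang}. The bound on $\|H_r\|$ in \cite[Lemma~3]{zhang} needs a nonexpansive iteration, whereas the plain step need not even be continuous. Assumption~\ref{as:stall}(a) states the missing property for the original acceptance rule. Alternative (b) adds one test and assumes nothing about $H_r$.

We also settle the following points of reading.
\begin{itemize}
\item Assumption~\ref{as:init} includes the barrier, as it does in Appendix~E of \cite{td}, and convexity of $g$ on $\bar{\mathcal X}$ includes convexity of that set. Assumption~\ref{as:solver} concerns only the calls actually made.
\item The left side of \eqref{eq:safe1} is the true increase of $L$ at the current $x$, which is how \cite{td} describes and uses it. In particular, candidates outside $\bar{\mathcal X}$ are rejected. The pseudocode there evaluates the test at the previous $x$, leaves out the indicator of $\bar{\mathcal X}$, and does not increment $R_+$. We make no claim for that variant.
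\item The test \eqref{eq:exit} is applied before a candidate overwrites $w^+$, since it certifies stationarity only for a plain step. The outer loop tests the asserted conclusion \eqref{eq:kkt} itself.
\end{itemize}

\section{Proposed Analysis}\label{sec:analysis}
Assumptions \ref{as:f}--\ref{as:stall} are in force in this section.

\subsection{Plain step and its descent}
Shift the Lagrangian by a constant, and measure displacements by a quadratic form:
\begin{align*}
P&=L+\|\lambda\|^2/(2\beta)-\underline f-\underline g,\\
D(\Delta)&=\beta\|B\Delta\bar x\|^2+\beta\|\Delta z\|^2 .
\end{align*}

\begin{lemma}[Two squares]\label{lem:squares}
Under \eqref{eq:y},
\begin{equation}\label{eq:P}
\begin{aligned}
P(x,w)={}&\big(f_b(x)-\underline f\big)+\big(\hat g(\bar x)-\underline g\big)\\
&+\tfrac\beta2\|s-\lambda/\beta\|^2+\tfrac\beta2\|s+z\|^2 .
\end{aligned}
\end{equation}
A plain step lowers $P$ by at least $D(w^+-w)$, and it satisfies $s^++z^+=-\frac12(z^+-z)$.
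\end{lemma}
The proof is in Appendix~\ref{app:A}. All four terms of \eqref{eq:P} are nonnegative at the iterates with $r\ge1$. The updates of $z$ and $y$ together do nothing but divide the last term by $9$, so a plain step is a sweep of block descent on $P$.

\subsection{Accelerated inner iterations}
The increases allowed by \eqref{eq:safe1} add up to at most a fixed multiple of the first decrease. A single summation (Appendix~\ref{app:B}) thus yields both termination and a uniform bound.

\begin{lemma}[Termination of inner iterations]\label{lem:inner}
Every inner loop ends after finitely many steps. Its output satisfies $P\le C$, with $C$ independent of $k$.
\end{lemma}

\subsection{Outer iterations}
The exit test controls every residual in \eqref{eq:kkt} except $d_3=s$. When the penalty grows, $s$ is controlled by the third term of \eqref{eq:P} (Appendix~\ref{app:C}).

\begin{lemma}[Residuals of outer iterations]\label{lem:outer}
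The output of outer iteration $k$ satisfies the relations \eqref{eq:kkt} with $\|d_j\|\le\epsilon_j^k$ for $j=1,2,4,5$, with $d_6=b^k$, and with $d_3=s_k$. If the outer loop is continued indefinitely, then $s_k\to0$.
\end{lemma}

Since $\epsilon_j^k\to0$ and $b^k\to0$, all six residuals are eventually within any prescribed positive tolerances. Lemmas \ref{lem:inner} and \ref{lem:outer} therefore prove the main result.

\begin{theorem}\label{thm}
Let Assumptions \ref{as:f}--\ref{as:stall} hold. For any $\epsilon_1,\dots,\epsilon_6>0$, the ELLADA algorithm returns an $(\epsilon_1,\dots,\epsilon_6)$-approximate KKT point after finitely many inner iterations in total.
\end{theorem}

\section{Application to Two Scalar Problems}\label{sec:examples}
Both problems below satisfy the six hypotheses of \cite[Theorem~1]{td}, with every subproblem solved to global optimality. In both, the first inner loop never ends.

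The iterates $w^r$ stay on a line, where the Anderson scheme of \cite{td} is a regularized secant method for $h(w)=w-w^+$. That is, $H_r$ acts on the line as the slope $p$ of the latest secant of $h$.\footnote{Secants are differences of values of $h$, as defined in the text of \cite{td}. In its pseudocode this means using the plain point, not a candidate that has overwritten it. The distinction does not arise in the first example.} The regularization has a parameter $\eta_\theta\in(0,1)$. It replaces $p=0$ by $\eta_\theta$ (with $\operatorname{sign}0=1$, as in \cite{zhang}). It leaves $p$ unchanged if $|p|$ exceeds both $1$ and the modulus of the previous slope.

\subsection{A barrier without a lower bound}
Take $f=g=0$, $A=1$, $B=-1$, $\bar{\mathcal X}=\mathbb R$, $\phi(x)=-e^x$, and no $\psi$. Then $f_b(x)=-bx$. Start with all variables and $\lambda$ equal to $0$. Every plain step gives
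\begin{equation*}
x^+=\bar x^+=\bar x+b/\rho,\quad z^+=0,\quad e_1(w^+-w)=b .
\end{equation*}
Thus $h$ is constant on the line $z=0$, and each candidate step has length $b/(\rho\eta_\theta)$. As $\tilde L_0=\beta(b/\rho)^2$, the test \eqref{eq:safe2} rejects all candidates when $\eta_{\tilde w}\le1$. If $\epsilon_1^1<b^1$, then \eqref{eq:exit} never holds. Of our assumptions, only Assumption~\ref{as:f} fails.

\subsection{An acceleration that stalls}
Take $A=B=1$, $g=0$, $\bar{\mathcal X}=\{0\}$, $\beta=1$, $\lambda=0$, and no $\phi$ or $\psi$. Let $W$ be an even function whose derivative on $[0,\infty)$ is piecewise linear through
\begin{equation*}
(0,0),\quad(11,-1),\quad(14,2),\quad(46,10),
\end{equation*}
and has slope $3$ afterwards. Then $f(x)=W(x)-x^2$ is $C^1$ and coercive. The solver minimizes $W(x)+zx$. For $z\ne0$ it returns $x^+=-t\operatorname{sign}z$, where $t>12$ is the unique positive solution of $W'(t)=|z|$. Since $z^+=(z-2x^+)/3$,
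\begin{equation*}
h(z)=-8\operatorname{sign}z\ \ \text{for }0<|z|\le2,\qquad h(10)=-24 .
\end{equation*}
Start from $x^0=0$ and $z^0=2$. One plain step followed by secant steps produces
\begin{equation*}
z^r=2,\ 10,\ -2,\ 1,\ -\tfrac12,\ \tfrac14,\ -\tfrac18,\ \dots,
\end{equation*}
where each term from $-\frac12$ on is the midpoint of the preceding two. The slopes are $-2,-\frac83,-\frac{16}3,-\frac{32}3,\dots$, so the regularization is inactive.

The left sides of \eqref{eq:safe1} and \eqref{eq:safe2} are $O(2^{-r})$, while the right sides are $32\eta_Lr^{-1-\sigma}$ and $32\eta_{\tilde w}r^{-1/2}$. For sufficiently large $\eta_L$ and $\eta_{\tilde w}$, the rule of \cite{td} therefore accepts every candidate. Yet $|s+z|\ge4$ at every plain point and every accepted point, so the loop never ends if $\epsilon_3^1<4$. Here only Assumption~\ref{as:stall} fails.

\section{Conclusions and Discussions}\label{sec:conclusion}
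We have obtained the convergence of ELLADA from the identity \eqref{eq:P} and one summation. The argument has three by-products.
\begin{itemize}
\item The coefficient of $\|z^+-z\|^2$ in the descent estimate is $\beta$, twice the one in \cite[Lemma~1]{td}.
\item The safeguard scale $\tilde L_0$ is bounded uniformly in $k$. The outer iterations need this, and \cite{td} does not verify it.
\item Under Assumption~\ref{as:stall}(b) the origin of the candidates is irrelevant, so Theorem~\ref{thm} holds for any acceleration scheme with the same safeguards.
\end{itemize}
As in \cite{td}, the result concerns approximate KKT points. Convergence of the iterates or of the multipliers is not asserted.

\appendices
\section{Proof of Lemma \ref{lem:squares}}\label{app:A}
By \eqref{eq:y}, the quadratic $q(z)=\lambda^\top z+\frac\beta2\|z\|^2$ has gradient $-y$ at $z$. Its exact Taylor expansion is
\begin{equation*}
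q(-s)=q(z)+y^\top(s+z)+\tfrac\beta2\|s+z\|^2 .
\end{equation*}
As $\rho=2\beta$, this turns \eqref{eq:L} into $L=f_b+\hat g+q(-s)+\frac\beta2\|s+z\|^2$. Completing the square in $q(-s)$ gives \eqref{eq:P}.

Write $w^+-w=(\Delta\bar x,\Delta z)$. The $x$-update does not increase $P$, by Assumption~\ref{as:solver}. The $\bar x$-update minimizes a convex function plus $\beta\|B\bar x\|^2$. Such a sum exceeds its minimum by at least $\beta\|B(\bar x-\bar x^+)\|^2$ at any $\bar x$, so $P$ falls by at least $\beta\|B\Delta\bar x\|^2$. Finally, \eqref{eq:step} and \eqref{eq:y} give $3z^+=z-2s^+$, that is,
\begin{equation*}
s^++z=-\tfrac32\Delta z,\qquad s^++z^+=-\tfrac12\Delta z .
\end{equation*}
Only the last term of \eqref{eq:P} involves $z$, and it falls by $\frac\beta2(\frac94-\frac14)\|\Delta z\|^2=\beta\|\Delta z\|^2$. \hfill$\square$

\section{Proof of Lemma \ref{lem:inner}}\label{app:B}
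Let $P_r=P(x^r,w^r)$ and $D_r=D(w^{r+1}-w^r)$. Call step $r$ plain if no candidate is accepted in it. Step $0$ is plain, so $\tilde L_0\le D_0\le P_0-P_1\le P_0$. By Assumption~\ref{as:solver}, an accepted step raises $P$ by at most the right side of \eqref{eq:safe1}. Summing over the first $n$ steps gives
\begin{equation}\label{eq:sum}
P_n+\sum_{\text{plain }r<n}D_r\le\Big(1+\eta_L\sum_{j\ge1}j^{-1-\sigma}\Big)P_0\le C .
\end{equation}
The constant $C$ is independent of $k$ by Assumption~\ref{as:init}, because $\lambda^k$ is bounded and $\beta^k\ge\beta^1$.

Suppose that the loop never ends. Then $D_r\to0$: along plain steps by \eqref{eq:sum} and $P_n\ge0$, and along accepted steps by \eqref{eq:safe2}. Hence $e_j(w^{r+1}-w^r)\to0$ for $j=1,2$, and $\tau^r\le\epsilon_4^k$ for large $r$.

Under Assumption~\ref{as:stall}(a), $w^+-w^r=H_r(\tilde w-w^r)\to0$ along accepted steps. Under (b), all late steps are plain. In both cases $D(w^+-w^r)\to0$ along all steps. Since $s^++z^+=-\frac12(z^+-z^r)$, the test \eqref{eq:exit} holds for large $r$, a contradiction. \hfill$\square$

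\section{Proof of Lemma \ref{lem:outer}}\label{app:C}
Consider the last step of inner loop $k$, which is plain, with displacement $(\Delta\bar x,\Delta z)$. Assumption~\ref{as:solver} and the optimality of $\bar x^+$,\footnote{A minimizer of a finite convex function $u$ over a convex set $S$ satisfies $0\in\partial u+\mathcal N_S$, and subdifferentials of finite convex functions add \cite[Theorem~23.8]{rock}.} written in terms of $y^+=y+\rho(s^++z^+)$, give
\begin{align*}
d_4&=\nabla f_b(x^+)+\nabla\psi(x^+)\nu+A^\top y^+-d_1,\\
0&\in\partial g(\bar x^+)+\mathcal N_{\bar{\mathcal X}}(\bar x^+)+B^\top y^+-d_2,
\end{align*}
where $d_1=\rho A^\top(B\Delta\bar x+\Delta z)$, $d_2=\rho B^\top\Delta z$ and $\|d_4\|\le\tau^r$. With $\mu_c=-b/\phi_c(x^+)>0$ we have $\nabla f_b=\nabla f+\nabla\phi\,\mu$ at $x^+$, and $d_6=b$. Together with \eqref{eq:y}, \eqref{eq:exit} and $\|\psi(x^+)\|\le\pi(\tau^r)$, this proves the first claim.

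If $\beta^k\to\infty$, then \eqref{eq:P} and $P\le C$ give
\begin{equation*}
\|s_k\|\le\|\lambda^k\|/\beta^k+\sqrt{2C/\beta^k}\to0 .
\end{equation*}
Otherwise the penalty is eventually constant, so $\|z_k\|\le\omega\|z_{k-1}\|$ for all large $k$. Then $\|s_k\|\le\|z_k\|+\epsilon_3^k\to0$ by \eqref{eq:exit}. \hfill$\square$

\end{document}
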